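# The largest breakdown point of convex dispersion methods in longitudinal data analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted rank methods guard against outliers in both the response and the covariates, and they are convenient because they minimize a convex function. We determine how much contamination such methods can tolerate. We consider every dispersion that averages, over groups of \(m\) subjects, a fixed function of their covariates and residuals that is convex and uniformly Lipschitz in the \(p\) regression coefficients. There are three results. (1) For spherically distributed covariates and at most \(n\) visits per subject, the breakdown point is at most \(C\sqrt{mn/p}\), with or without a SCAD penalty. (2) For standard normal covariates independent of the errors, bounded \(n\) and every \(m\ge2\), a weighted Wilcoxon dispersion attains the order \(\min(1,\sqrt{m/p})\). On clean data with bounded error densities, it is asymptotically equivalent to the generalized rank method. (3) For weighted absolute deviations with one visit per subject, the upper bound \(\sqrt{8m/p}\) holds for every covariate distribution that gives no mass to hyperplanes. In the normal model with bounded cluster sizes, the optimal breakdown point is thus determined up to constant factors. It stays away from zero if and only if \(m\) is at least of order \(p\).

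**Keywords** Breakdown point · Convex dispersion · Leverage points · Rank-based method · U-statistics

## 1 Introduction

Longitudinal studies often record many covariates, and both these and the responses may contain outliers. Rank regression (Jaeckel 1972) resists outlying responses, and Jung and Ying (2003) and Wang and Zhao (2008) adapted it to repeated measurements. Resistance to leverage points is obtained by weighting the pairs in the Wilcoxon dispersion (Sievers 1983).

Fu et al. (2020) combined such weights with cluster weights and the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001). Their estimator is computed by \(L_1\) regression, and they recommend the generalized rank (GR) weight when the covariates are contaminated. Their theory keeps \(p\) fixed, while their numerical work includes many redundant covariates. This raises the question of how much protection any convex dispersion can give when \(p\) is large.

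Answers are available for particular families. The breakdown point of generalized M-estimators tends to zero as \(p\) grows (Maronna et al. 1979), and that of the GR estimator also deteriorates (Naranjo and Hettmansperger 1994). Ellis and Morgenthaler (1992) related the breakdown of \(L_1\) regression to leverage. He and Simpson (1993) showed that the contamination sensitivity of locally linear estimators grows like \(\sqrt p\), but this concerns infinitesimal contamination and does not bound the breakdown point. Chen et al. (2020) and Compton and Schramm (2026) proved lower bounds, in other models, for convex losses of a single residual.

Positive results use a preliminary analysis of the whole sample. The high-breakdown rank (HBR) weight of Chang et al. (1999) requires a high-breakdown pilot fit. Pensia et al. (2020) filter the entire design before minimizing a convex loss. These results do not say whether a better convex function of pairs, triples or larger groups could replace that preliminary step.

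In this paper we answer this question for groups of every size \(m\). For normal covariates and bounded cluster sizes, the best breakdown point is of order \(\min(1,\sqrt{m/p})\), with no logarithmic gap. To our knowledge, neither a bound for general convex kernels nor the dependence on \(m\) was known.

The main difficulty is that a dispersion may put enormous weight on very rare groups, such as groups in which several outliers coincide. The upper bound must allow for this, and the matching construction exploits it.

Section 2 gives the dispersions, the new weights and the theorems. Section 3 discusses their consequences, and Section 4 concludes. The proofs are in the Appendix.

## 2 Methodology

Subject \(i\) supplies \(Z_i=(X_i,Y_i)\), where \(X_i\) is an \(n_i\times p\) matrix with rows \(X_{il}^T\), and
\[
Y_{il}=X_{il}^T\beta^*+e_{il},\qquad l=1,\dots,n_i,\quad i=1,\dots,N.
\]
An intercept is absorbed in the errors, which may be dependent within a subject. We write \(|\cdot|\) for the Euclidean norm and use the following conditions.

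- **C1** The subjects are independent with common law \(P\), and \(n_i\le n\).
- **C2** \(X_i\Omega\) has the same law as \(X_i\) for every orthogonal matrix \(\Omega\).
- **C3** Given \(n_i\) and the errors, each row of \(X_i\) has law \(N(0,I_p)\).

Conditions C2 and C3 both hold if, given \(n_i\) and the errors, the columns of \(X_i\) are independent \(N(0,\Gamma)\) vectors for a correlation matrix \(\Gamma\). This includes subject-level covariates (\(\Gamma=\mathbf 1\mathbf 1^T\)) and within-cluster covariates (\(\Gamma=I\)).

The neighbourhood \(\mathcal F_\varepsilon\) consists of the laws \((1-\varepsilon)P+\varepsilon Q\), where \(Q\) is any law of a subject with at most \(n\) visits.

A *convex dispersion of order \(m\)* is given by a Borel kernel \(\rho\). For a group \(z=(z_1,\dots,z_m)\) of subjects, put
\[
f_z(\beta)=\rho\{(X_1,Y_1-X_1\beta),\dots,(X_m,Y_m-X_m\beta)\},\qquad
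D_F(\beta)=\int\{f_z(\beta)-f_z(0)\}\,dF^m(z).
\]
We require the functions \(f_z\) to be convex, to have a common Lipschitz constant, and not all to be affine. The sample dispersion averages over groups of distinct subjects. The kernel may be tailored to \(P\), \(p\) and \(\varepsilon\), and the size of its Lipschitz constant plays no role.

For \(\Delta\ge0\), let
\[
T_\Delta(F)=\{\beta:D_F(\beta)\le\inf D_F+\Delta\}.
\]
The *breakdown point* \(\varepsilon^*(\rho)\) is the supremum of the \(\varepsilon\in[0,1]\) for which the sets \(T_0(F)\), \(F\in\mathcal F_\varepsilon\), are nonempty and lie in one bounded set. It is zero if there is no such \(\varepsilon\).

The slack \(\Delta\) accommodates variable selection. The SCAD penalty with parameters \(a>2\) and \(\lambda\) satisfies \(P_\lambda(t)\le a\lambda^2\) and \(tP'_\lambda(t)\le a\lambda^2\). Hence the penalized minimizer belongs to \(T_\Delta(F)\) with \(\Delta=pa\lambda^2\). So does the one-step estimator of Zou and Li (2008), started from an unpenalized minimizer.

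### 2.1 Weighting approach for high breakdown

Let \(w_i=\{1+(n_i-1)\varrho\}^{-1}\) for a fixed \(\varrho\in[0,1]\). Let \(h(x)=\min(1,c_p/|x|^2)\), where \(c_p=\chi^2_{0.95}(p)\). The GR dispersion has kernel
\[
w_1w_2\sum_{l,l'}h(X_{1l})h(X_{2l'})\,\big|Y_{1l}-Y_{2l'}-(X_{1l}-X_{2l'})^T\beta\big|. \tag{1}
\]
We multiply each \(h(x)\) by a factor that compares the direction \(v=x/|x|\) with directions from other subjects. The direction of \(x=0\) is fixed arbitrarily.

Let \(\sigma\) be the uniform law on the unit sphere, and let \(H\) be any probability law on the sphere. Fix an integer \(k\ge1\) and \(0<\varepsilon\le10^{-3}\), and put
\[
\alpha=k/\varepsilon,\qquad \kappa^2=\frac{2\log(2\alpha^2)}p,\qquad \tau_j^2=\frac{2\log(2+2\alpha/j)}p .
\]

*First factor.* Call \(v\) and \(v'\) adjacent if \(|v^Tv'|>\kappa\). A *matching* of length \(j\) is a sequence of \(j\) adjacent pairs with no adjacency between different pairs. Let \(A_1\) be the set of directions adjacent to at least one of its \(2j\) points. Define
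\[
U_1(v;H)=\sum_{j=0}^{10k}\frac{\alpha^{2j}}{2^jj!}\int_{\text{matchings}}I(v\notin A_1)\,dH^{2j}. \tag{2}
\]

*Second factor.* A *block* of size \(j\ge1\) consists of directions \(v_1,\dots,v_j\) and signs \(s_i\in\{-1,0,1\}\). It excludes the set
\[
\{v:|g^Tv|>\tau_j|g|\},\qquad g=\sum_{i=1}^js_iv_i .
\]
For an ordered list of blocks, let \(J\) be the total size and \(A_2\) the union of the excluded sets. Define
\[
U_2(v;H)=\sum12^{-J}\int I(v\notin A_2)\,e^{-\alpha(1-\varepsilon)\sigma(A_2)}\sum_{i=0}^{40k}\frac{\{\alpha H(A_2)\}^i}{i!}\,dH^J. \tag{3}
\]
The outer sum runs over all ordered lists of block sizes with \(J\le10k\), including the empty list, and over all signs.

The first factor downweights tight clusters of outliers. The second downweights diffuse sets of outliers that lean in a common direction. Every term is the integral of a bounded nonnegative function against a power of \(H\). Therefore
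\[
U_1(v;H)U_2(v;H)=\int\omega(v;v_1,\dots,v_{70k})\,dH^{70k}
\]
for a bounded, nonnegative, orthogonally invariant function \(\omega\) that does not depend on \(H\).

The proposed kernel multiplies the two factors \(h\) in (1) by two copies of \(\omega\). The copies take their reference directions from two disjoint groups of \(70k\) further subjects, averaging over the choice of one visit from each. The result is a weighted Wilcoxon dispersion of order \(140k+2\), and hence of every larger order. For \(k=0\) we use (1) itself.

### 2.2 Breakdown properties

**Theorem 1** *There is an absolute constant \(C\) such that, under C1 and C2, every convex dispersion of order \(m\) satisfies*
\[
\varepsilon^*(\rho)\le C\sqrt{mn/p}.
\]
*More precisely, let \(C\sqrt{mn/p}\le\varepsilon<1\). There are laws \(F_t\in\mathcal F_\varepsilon\), each obtained by mixing \(P\) with at most \(11m\) point masses, with the following property. For every \(\Delta\), the set \(T_\Delta(F_t)\) is disjoint from any given bounded set once \(t\) is large enough.*

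No assumption on the errors is needed. The theorem extends to elliptical designs by a linear change of the covariates.

**Theorem 2** *Assume C1 and C3. There is \(c_n>0\), depending only on \(n\), for which the following holds. Given \(m\ge2\) and \(p\ge1\), use the kernel of Sect. 2.1 with*
\[
k=\min\{p,\lfloor(m-2)/140\rfloor\},\qquad \varepsilon=c_n\sqrt{\max(k,1)/p}.
\]

*(a) Robustness: for every \(F\in\mathcal F_\varepsilon\) and \(\Delta\ge0\), the set \(T_\Delta(F)\) is nonempty and lies within distance \(\max(r_0,24\Delta)\) of \(\beta^*\). Here \(r_0\) depends only on \(\varrho\) and the joint law of the cluster size and the errors.*

*(b) Efficiency: suppose that the data follow \(P\) and the errors have bounded marginal densities. Let \(\hat\beta\) and \(\hat\beta_{GR}\) minimize the sample versions of the proposed dispersion and of (1). For fixed \(m\) and \(p\), \(\sqrt N(\hat\beta-\hat\beta_{GR})\to0\) in probability.*

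**Corollary** *Under C1–C3, for all \(m\ge2\) and \(p\ge1\),*
\[
\sup_{\rho\text{ of order }m}\varepsilon^*(\rho)\asymp\min\left(1,\sqrt{m/p}\right),
\]
*with constants depending only on \(n\).*

For weighted absolute deviations, spherical symmetry can be dropped and the constant is small.

**Theorem 3** *Assume C1 with \(n=1\), and suppose that the covariate law gives no mass to any hyperplane through the origin. Let*
\[
f_z(\beta)=b(x_1;x_2,\dots,x_m)\,|y_1-x_1^T\beta|,
\]
*where \(b\ge0\) is not almost surely zero under the clean law and \(b|x_1|\) is bounded. Then \(\varepsilon^*(\rho)\le\sqrt{8m/p}\).*

## 3 Consequences for weighted rank methods

*Choice of weights.* Under C1–C3 with bounded \(n\), the GR dispersion has breakdown point of order \(p^{-1/2}\). No other pair weight improves this order, and neither does any convex dispersion of fixed order. A breakdown point independent of \(p\) requires terms that involve a number of subjects proportional to \(p\).

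*Redundant covariates.* Theorem 1 holds for every \(\beta^*\), including zero, and covers the SCAD estimators for any \(\lambda\) chosen from a bounded interval. It is therefore the number of candidate covariates that limits robustness. Under C1–C3, a GR fit that knows the \(s\) active covariates has breakdown point of order \(s^{-1/2}\). The penalized fit breaks down at a level of order \(p^{-1/2}\). The oracle property does not extend to the breakdown point.

*Covariate type.* The factor \(n\) in Theorem 1 cannot be removed. Suppose that C2 holds and \(X_1\) has rank \(n\). Take \(m=1\) and \(f_z(\beta)=|X_1^+(Y_1-X_1\beta)|\), where \(X_1^+\) is the Moore–Penrose inverse. This kernel is 1-Lipschitz. For a unit vector \(u\), the variable \(|X_1^+X_1u|\) has second moment \(n/p\) and fourth moment at most \(3n^2/p^2\). By Hölder's inequality, the clean dispersion has asymptotic slope at least \(\sqrt{n/(3p)}\). There is thus no breakdown when \(\varepsilon/(1-\varepsilon)<\sqrt{n/(3p)}\).

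## 4 Conclusion

For normal designs with bounded cluster sizes, we have determined the best breakdown point of convex dispersions of each order \(m\ge2\), up to constants. Weighted Wilcoxon dispersions attain it while retaining the asymptotic efficiency of the GR estimator on clean data.

The constants in Theorems 1 and 2 have not been optimized, and the new weights are intended to establish sharpness rather than for routine computation. The kernel is fixed in advance, so the upper bounds do not cover weights that depend on a pilot fit or scatter matrix computed from the whole sample, such as the HBR weight. We have not determined the sharp dependence on a growing cluster size when \(m\) also grows, or whether Theorem 1 holds for arbitrary designs.

## Appendix

For Theorem 1, put
\[
d=mn,\qquad\theta_0=500\sqrt{d/p},\qquad\eta=4\theta_0 .
\]
We prove the theorem with \(C=22000\), so we may assume \(11\eta\le\varepsilon<1\). In particular, \(p\ge28d\). Symmetrizing \(\rho\) over the subjects does not change \(D_F\), so we take \(\rho\) symmetric. Let \(L\) be its Lipschitz constant.

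**Lemma 1** *Let \(V\) be the sum of the row spaces of at most \(m\) independent clean subjects. Let \(\Pi\) be a fixed orthogonal projection of rank at most \(11d\), and put \(\Pi^\perp=I-\Pi\). Under C1 and C2,*
\[
\theta(V,\Pi):=\sup_{0\ne v\in V}\frac{|\Pi v|}{|\Pi^\perp v|}\qquad\text{satisfies}\qquad E(\theta-\theta_0)_+\le\theta_0\,480^{-m}.
\]

**Proof** Enlarging the two subspaces increases \(\theta\). We may therefore assume that \(\Pi\) has rank \(11d\) and that \(V\) is uniformly distributed with dimension \(d\). Then \(\theta\) is distributed as the operator norm of \(M=G_1(G_2^TG_2)^{-1/2}\). Here \(G_1\) and \(G_2\) are independent standard normal matrices of sizes \(11d\times d\) and \((p-11d)\times d\).

For a fixed unit vector \(x\), \(|Mx|^2\) is a ratio \(\chi^2_{11d}/\chi^2_{p-12d+1}\) of independent variables. Its \(d\)th moment is at most \((26d/p)^d\). A \(1/2\)-net of the sphere with at most \(5^d\) points gives \(E\theta^{2d}\le(520d/p)^d\). Finally, \((\theta-\theta_0)_+\le\theta_0(\theta/\theta_0)^{2d}\). ∎

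We need some notation. The recession function \(f_z^\infty(u)=\lim_{t\to\infty}f_z(tu)/t\) is sublinear and \(L\)-Lipschitz, and depends on \(u\) only through \(X_1u,\dots,X_mu\).

For \(S\subset\{1,\dots,m\}\), let \(V_S\) be the sum of the row spaces of \(X_i\), \(i\in S\). If \(V_S\cap V_{S^c}=\{0\}\), there is a vector \([u]_S\) with
\[
X_i[u]_S=X_iu\quad(i\in S),\qquad X_i[u]_S=0\quad(i\notin S).
\]
Set
\[
\phi(S,u)=f_z^\infty([u]_S)+f_z^\infty(-[u]_S).
\]
This is a seminorm of \((X_iu)_{i\in S}\). The row space of an independent clean subject almost surely meets the sum of the other row spaces only at zero. All expressions below are therefore defined almost everywhere.

For a finitely supported measure \(\mu\) on subjects, we expand \((P+\mu)^m\) according to the set \(O\) of positions drawn from \(\mu\). Let \(G\sim N(0,I_p)\), and define
\[
a(\mu)=E_G\int\phi(O,G)\,d(P+\mu)^m,\qquad a^*=\sup\{a(\mu):\mu\text{ has mass at most }\eta\}.
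\]
The function \(a\) is increasing in \(\mu\), and \(a(t\mu)\le t^ma(\mu)\) for \(t\ge1\).

We have \(a^*>0\). Indeed, \(\phi(\{1,\dots,m\},\cdot)\) is nonzero when \(f_z\) is not affine, and \(\mu\) may charge the members of such a group.

We also have \(a^*<\infty\). If \(\Pi_O\) projects onto \(V_O\), we can obtain \([u]_O\) by adding to \(\Pi_Ou\) a vector orthogonal to \(V_O\) of length at most \(\theta(V_{O^c},\Pi_O)|u|\). Lemma 1 bounds the mean of this length uniformly.

We repeatedly use the following consequence of Jensen's inequality, which we call *Gaussian comparison*. The expected seminorm of a centred normal vector increases with its covariance matrix.

**Lemma 2** *Suppose that \(\mu\) has mass at most \(11\eta\) and at most \(11m\) atoms. Either the conclusion of Theorem 1 holds, or*
\[
\int\phi(O,u)\,d(P+\mu)^m\le\int\phi(O^c,u)\,d(P+\mu)^m\qquad\text{for all }u. \tag{4}
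\]

**Proof** Replace each atom \((X,Y)\) of \(\mu\) by \((X,Y+tXu)\), add \(P\), and normalize to obtain \(F_t\in\mathcal F_\varepsilon\). The replacement changes \(f_z(\beta)\) into \(f_z(\beta-t[u]_O)\). By dominated convergence, \(D_{F_t}(tu)/t\) tends to a positive multiple of
\[
s(u)=\int\{f_z^\infty([u]_{O^c})-f_z^\infty(-[u]_O)\}\,d(P+\mu)^m.
\]
If (4) fails at \(u\), then \(s(u)+s(-u)<0\). Changing the sign of \(u\) if necessary, we obtain \(\inf D_{F_t}\to-\infty\). Since \(D_{F_t}(\beta)\ge-L|\beta|\), the conclusion of Theorem 1 follows. ∎

Inequality (4) is the analogue of the leverage criterion for \(L_1\) regression (Ellis and Morgenthaler 1992).

Now let \(\Pi\) project onto the sum of the row spaces of all atoms of \(\mu\). Let \(S\) be a random subset of \(O^c\) that contains each position independently with probability \(\eta\). Define
\[
c(\mu)=E_G\int E_S\,\phi(S,\Pi^\perp G)\,d(P+\mu)^m .
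\]

**Lemma 3** *If \(\mu\) is as in Lemma 2 and satisfies (4), then*
\[
\eta\,a(\mu)\le\theta_0\,c(\mu)+\theta_0\,m(e/40)^ma^*.
\]

**Proof** We have \(\phi(O,G)=\phi(O,\Pi G)\). Jensen's inequality gives \(\eta\phi(O^c,u)\le E_S\phi(S,u)\). Also, the covariance of \((X_i\Pi G)_{i\in S}\) is at most \(\theta(V_S,\Pi)^2\) times that of \((X_i\Pi^\perp G)_{i\in S}\). Applying (4) with \(u=\Pi G\), and then Gaussian comparison, we obtain
\[
\eta\,a(\mu)\le E_G\int E_S\{\theta(V_S,\Pi)\,\phi(S,\Pi^\perp G)\}\,d(P+\mu)^m .
\]
Use \(\theta\le\theta_0+(\theta-\theta_0)_+\). The first term gives \(\theta_0c(\mu)\). By symmetry, the second gives
\[
\sum_{s=1}^m\int\{\theta(V_{\{1,\dots,s\}},\Pi)-\theta_0\}_+\binom ms\eta^sg_s(z_1,\dots,z_s)\,dP^s, \tag{5}
\]
where
\[
g_s(z_1,\dots,z_s)=E_G\int\phi(\{1,\dots,s\},\Pi^\perp G)\,d\{(1-\eta)P+\mu\}^{m-s}.
\]

To bound \(g_s\), we turn \(z_1,\dots,z_s\) into outliers. Put \(\mu'=\mu+(\eta/s)\sum_{i\le s}\delta_{z_i}\), which has mass at most \(12\eta\). In \(a(\mu')\), keep only the terms that use each added atom exactly once. There are \(\binom ms s!\) ways to place these atoms.

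Since \(X\Pi^\perp=0\) for every atom of \(\mu\),
\[
E_G\phi(\{1,\dots,s\},\Pi^\perp G)=E_G\phi(\{1,\dots,s\}\cup O,\Pi^\perp G)\le E_G\phi(\{1,\dots,s\}\cup O,G).
\]
Consequently,
\[
\binom ms s!\,(\eta/s)^sg_s\le a(\mu')\le12^ma^*,
\]
and so \(\binom ms\eta^sg_s\le(12e)^ma^*\). Substituting this in (5) and applying Lemma 1 completes the proof. ∎

**Proof of Theorem 1** Suppose that the conclusion fails. Then (4) holds for every \(\mu\) allowed in Lemma 2.

*Step 1: choice of the contamination.* Take \(\nu\) of mass at most \(\eta\) with \(a(\nu)\ge a^*/2\). Draw \(m\) independent points from its normalization, and divide its mass equally among them to obtain \(\hat\nu\). For \(j\le m\), the terms with distinct indices give
\[
E\hat\nu^{\,j}\ge(m!/m^m)\nu^j\ge e^{-m}\nu^j .
\]
Hence some measure \(\mu_0\), with at most \(m\) atoms and mass at most \(\eta\), satisfies \(a(\mu_0)\ge e^{-m}a^*/2\).

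Let \(\xi\) be a Poisson process with intensity \(mP\), and let \(K\) be its number of points. Put
\[
\mu=\mu_0+(\eta/m)\xi,\qquad\bar a=E\,a(\mu).
\]
Then \(a^*\le2e^m\bar a\) and \(a(\mu)\le(1+K/m)^ma^*\le e^Ka^*\). Thus \(0<\bar a<\infty\), and
\[
E\{a(\mu);K>10m\}\le a^*e^{-10m}Ee^{2K}=a^*e^{(e^2-11)m}\le\bar a/4. \tag{6}
\]

*Step 2: \(Ec(\mu)\le\bar a\).* In the integral defining \(c(\mu)\), let \(S'\subset O\) be the set of positions occupied by a point of \(\xi\) that no other position uses. Points of \(\xi\) are counted with multiplicity. Let \(\Pi_0\) project onto \(V_{O\setminus S'}\). The range of \(\Pi_0\) lies in that of \(\Pi\), so Gaussian comparison gives
\[
E_G\phi(S,\Pi^\perp G)\le E_G\phi(S,\Pi_0^\perp G).
\]

The \(j\)th factorial moment measure of \(\xi\) is \((mP)^j\). After averaging over \(\xi\), each position in \(S'\) is therefore integrated independently against \((\eta/m)mP=\eta P\). The same is true of each position in \(S\). The averaged measure is thus unchanged when the labels \(S\) and \(S'\) are exchanged. This exchange affects neither \(z\) nor \(\Pi_0\), so we may replace \(\phi(S,\Pi_0^\perp G)\) by \(\phi(S',\Pi_0^\perp G)\).

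Finally,
\[
E_G\phi(S',\Pi_0^\perp G)=E_G\phi(O,\Pi_0^\perp G)\le E_G\phi(O,G),
\]
which proves the claim.

*Step 3: contradiction.* Lemma 3 applies when \(K\le10m\). With (6) and Step 2, it gives
\[
\tfrac34\eta\bar a\le\theta_0\bar a+2m(e^2/40)^m\theta_0\bar a\le2\theta_0\bar a=\tfrac12\eta\bar a .
\]
This contradicts \(0<\bar a<\infty\). ∎

The next lemma contains the main step for Theorem 2. Downweighting along suspicious directions is the idea behind filtering (see Diakonikolas and Kane 2019). We implement it with insertion identities for Gibbs measures (Nguyen and Zessin 1979) and Maurey's approximation of a mean by a sample sum (Pisier 1981). From now on, \(C\) denotes an absolute constant whose value may change.

**Lemma 4** *Let \(k\ge1\), \(0<\varepsilon\le10^{-3}\) and \(H=(1-\varepsilon)\sigma+\varepsilon R\), where \(R\) is any law on the sphere. Put \(\ell=\log(12/\varepsilon)\). There is a number \(B\ge1\) such that \(W=U_1(\cdot;H)U_2(\cdot;H)/B\) satisfies*
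\[
0\le W\le1,\qquad\int W\,d\sigma\ge0.9,\qquad\sup_{|u|=1}\int W(v)|u^Tv|\,dR\le C\left(k^{-1/2}+\ell^{3/2}p^{-1/2}\right).
\]

**Proof** For a unit vector \(u\), \(\sigma(|u^Tv|>t)\le2e^{-pt^2/2}\). Hence the directions adjacent to a given point have \(\sigma\)-measure at most \(\alpha^{-2}\). Likewise, a block of size \(j\) excludes \(\sigma\)-measure at most \(j/\alpha\).

*Step 1: a random matching.* Give matchings of every length \(j\ge0\) the weight \(\alpha^{2j}H^{2j}/(2^jj!)\), and let \(M_j\) be the total weight at length \(j\). Write \(\alpha H=\alpha(1-\varepsilon)\sigma+kR\).

Adjacent pairs with at least one member from the first summand have total mass at most 2. For \(2i\) independent points from \(R\), the events that they form a matching under the \((2i-1)!!\) possible pairings are disjoint and equally likely. Therefore
\[
M_j\le\sum_{i=0}^j\frac{k^{2i}}{(2i)!\,(j-i)!},\qquad\sum_j4^jM_j\le e^{2k+4}\le e^{6k}.
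\]

Normalize by \(B_1=\sum_jM_j\ge1\). The length \(J_1\) of the resulting random matching satisfies \(E4^{J_1}\le e^{6k}\). Thus \(EJ_1\le5k\) and \(\Pr(J_1>10k)\le e^{-7k}\).

A matching of length \(j+1\) is a matching of length \(j\) followed by an adjacent pair outside its set \(A_1\). Hence
\[
\frac{\alpha^2}2\,E\,H^2(\text{adjacent pairs outside }A_1)=B_1^{-1}\sum_j(j+1)M_{j+1}=EJ_1 .
\]
Let \(\mathcal E=R^2(\text{adjacent pairs outside }A_1)\). Since \(\alpha H\ge kR\),
\[
E\mathcal E\le10/k. \tag{7}
\]

*Step 2: a random list of blocks.* Give every finite list, for each choice of signs, the weight \(12^{-J}e^{kR(A_2)}\,dH^J\). There are at most \(2^J\) ordered lists of sizes with total \(J\), and \(3^J\) choices of signs. The weight of all lists of total size \(J\) is therefore at most \(2^{-J}e^k\).

Normalize by the total weight \(B_2\ge1\), and take the resulting random list independent of the matching. Then \(\Pr(J>10k)\le e^{-5k}\).

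Let \(A_\pi\) be the set excluded by a block \(\pi\) of size \(j\). Appending \(\pi\) to a list multiplies its weight by \(12^{-j}e^{kR(A_\pi\setminus A_2)}dH^j\). Lists ending with a block of size \(j\) have probability at most one. Define the measure \(\bar R(A)=E\,R(A\setminus A_2)\). Jensen's inequality gives
\[
\sum_{\text{signs}}\int e^{k\bar R(A_\pi)}\,dH^j\le12^j . \tag{8}
\]

*Step 3: truncation.* Take \(B=B_1B_2\), and note that
\[
e^{kR(A_2)}=e^{-\alpha(1-\varepsilon)\sigma(A_2)}e^{\alpha H(A_2)} .
\]
Thus (2) and (3) are obtained from the weights above by discarding nonnegative terms. In particular, \(W(v)\le\Pr(v\notin A_1\cup A_2)\).

When \(J\le10k\), we have \(\alpha H(A_2)\le11k\). A Poisson tail bound shows that the Taylor truncation in (3) loses a fraction at most \(e^{-21k}\). The retained terms therefore have total probability at least \(0.99\). On these terms,
\[
\sigma(A_1\cup A_2)\le20k/\alpha^2+10k/\alpha\le30\varepsilon .
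\]
It follows that \(\int W\,d\sigma\ge0.9\).

*Step 4: the surviving outliers.* Fix a unit vector \(u\) and condition on the matching. Let \(R_1\) be the restriction of \(\bar R\) to the complement of \(A_1\), so that \(R_1\le\bar R\le R\). Define
\[
\zeta=\int\operatorname{sign}(u^Tv)\,v\,dR_1,\qquad q(v)=R_1(v':|v^Tv'|>\kappa),\qquad\psi(v)=\{|\zeta^Tv|-q(v)\}_+ .
\]
By independence and Step 3, \(\int W|u^Tv|\,dR\le E|\zeta|\). Moreover, \(\psi\le\kappa\) and
\[
|\zeta|^2\le\int|\zeta^Tv|\,dR_1\le\mathcal E+\int\psi\,dR_1 . \tag{9}
\]

Generate a block \(\pi\) of size \(j\) as follows. Draw the \(v_i\) independently from \(R\). Set \(s_i=\operatorname{sign}(u^Tv_i)\) with probability \((dR_1/dR)(v_i)\), and \(s_i=0\) otherwise. Then \(E(s_iv_i)=\zeta\). Since \(R\le H/\varepsilon\), (8) and Jensen's inequality yield
\[
E_\pi R_1(A_\pi)\le j\ell/k. \tag{10}
\]

Put \(\gamma_j=1080\,\tau_j(j^{-1/2}+|\zeta|)\). We claim that
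\[
\psi(v)>\gamma_j\quad\Longrightarrow\quad\Pr(v\in A_\pi)\ge1/36. \tag{11}
\]
To prove this, let \(\xi_i=s_iv_i^Tv\), let \(S_i\) be the partial sums of these variables, and put \(t=j\gamma_j/6\). Since \(\sqrt j\,\tau_j\ge\tau_1\ge\kappa/\sqrt2\), we have \(2t\ge\kappa\). Consequently,
\[
|E(\xi_1;|\xi_1|\le2t)|\ge|\zeta^Tv|-q(v)>\gamma_j .
\]

Let \(T\) be the first time that \(|S_i|>t\), capped at \(j\). All increments before time \(T\) have absolute value at most \(2t\), so
\[
\Big|\sum_{i\le T}\xi_iI(|\xi_i|\le2t)\Big|\le3t .
\]
Wald's identity gives \(ET\le j/2\). Hence \(\Pr(\max_{i\le j}|S_i|>t)\ge1/2\).

For sums of independent and identically distributed variables,
\[
\Pr\Big(\max_{i\le j}|S_i|>t\Big)\le9\Pr(|S_j|>t/30)
\]
(Montgomery-Smith 1993; de la Peña and Giné 1999, Theorem 1.1.5). Thus \(g=\sum_is_iv_i\) satisfies \(|g^Tv|>j\gamma_j/180\) with probability at least \(1/18\).

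On the other hand, \(E|g|^2\le j+j^2|\zeta|^2\). By Markov's inequality, \(\tau_j|g|\le j\gamma_j/180\) with probability at least \(35/36\). This proves (11).

*Step 5: integration.* By (10) and (11), \(R_1(\psi>\gamma_j)\le36j\ell/k\). The numbers \(\gamma_j\) decrease and \(\psi\le\gamma_1\), so
\[
\int\psi\,dR_1\le\gamma_k+\frac{36\ell}k\sum_{j=2}^kj(\gamma_{j-1}-\gamma_j)\le\frac{73\ell}k\sum_{j=1}^k\gamma_j .
\]
For \(j\le k\), we have \(\tau_j^2\le2\ell\log(ek/j)/p\). Comparing the sums with integrals gives
\[
\int\psi\,dR_1\le\delta(k^{-1/2}+|\zeta|),\qquad\delta=C\ell^{3/2}p^{-1/2}.
\]
Now (9) implies \(|\zeta|^2\le2\mathcal E+k^{-1}+2\delta^2\). Averaging over the matching and using (7) completes the proof. ∎

**Proof of Theorem 2** (a) Let \(F=(1-\varepsilon)P+\varepsilon Q\), and describe a visit by \((x,e)\), where \(e=y-x^T\beta^*\). Let \(F_1\) be the law of a uniformly chosen visit. Let \(\widetilde F\) be the mean measure of all visits of a subject, each weighted by \(w_i\). Use the same notation for \(P\) and \(Q\).

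Since \(1\le n_iw_i\le n\), we have \(P_1\le\widetilde P\le nP_1\) and \(\widetilde Q\le nQ_1\). By C3, under the normalized \(\widetilde P\), \(x\) is standard normal and independent of \(e\).

The direction under \(F_1\) has law \((1-\varepsilon)\sigma+\varepsilon R\), where \(R\) is its law under \(Q_1\). Take \(B\) and \(W\) from Lemma 4, and let \(M\) be the last bound in that lemma. When \(k=0\), take \(B=W=M=1\). With \(\widetilde W(x)=h(x)W(x/|x|)\),
\[
\frac{D_F(\beta^*+u)-D_F(\beta^*)}{B^2}
=\iint\widetilde W(x)\widetilde W(x')\{|e-e'-u^T(x-x')|-|e-e'|\}\,d\widetilde F\,d\widetilde F .
\]

For independent errors from the normalized \(\widetilde P\), the difference \(e-e'\) is symmetric. Therefore
\[
\Psi(t):=E(|e-e'-t|-|e-e'|)=\int_0^{|t|}\Pr(|e-e'|\le s)\,ds .
\]
Choose \(r_0\) so that \(\Psi(t)\ge3t/4\) for \(t\ge r_0/2\).

For clean covariates, \(E\widetilde W\ge0.85\) and \(\Pr(|u^T(x-x')|<|u|/2)\le0.29\). Pairs of clean visits thus contribute at least \(\Psi(|u|/2)/3\).

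For the remaining pairs, bound the term in braces in absolute value by \(|u^Tx|+|u^Tx'|\). Since \(h(x)|x|\le\sqrt{c_p}\le\sqrt{20p}\), their total contribution is at most
\[
2n^2\varepsilon\,(2\sqrt{20p}\,M+1)|u|\le Cn^2\{c_n+\varepsilon\log^{3/2}(12/\varepsilon)\}|u|
\]
in absolute value. As \(\varepsilon\le c_n\), this is at most \(|u|/12\) when \(c_n\le10^{-3}\) is small enough.

It follows that \(D_F(\beta^*+u)-D_F(\beta^*)\ge|u|/24\) for \(|u|\ge r_0\). Since \(D_F\) is continuous, part (a) follows.

(b) We use the following result of Bose (1998). Suppose that a convex kernel has a bounded subgradient, and that its expectation has a unique minimizer \(\beta^*\) with positive definite Hessian \(\Lambda\). Then a measurable minimizer of the sample dispersion satisfies
\[
\sqrt N(\hat\beta-\beta^*)=-\Lambda^{-1}\sqrt N\,U_N+o_p(1),
\]
where \(U_N\) is the U-statistic of the subgradient at \(\beta^*\).

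By orthogonal invariance, \(\int\omega(v;\cdot)\,d\sigma^{70k}\) is a constant \(\omega_0>0\). The clean population dispersion is therefore \(\omega_0^2\) times the GR dispersion. Up to constants, the latter is \(E\{h(x)h(x')\Psi(u^T(x-x'))\}\). The difference \(e-e'\) has a bounded continuous density that is positive at zero, so the stated conditions hold for both kernels.

It remains to compare the first-order Hoeffding projections of the two subgradients. Conditioning on either subject in (1) gives \(\omega_0^2\) times the GR projection. Conditioning on a reference subject gives zero, because \(\operatorname{sign}(e-e')\) has mean zero and is independent of \((x,x')\) under the normalized \(\widetilde P^2\). The factor \(\omega_0^2\) cancels against the Hessian, which proves (b). ∎

**Proof of Theorem 3** If a law gives no mass to proper linear subspaces, there is a nonsingular linear transformation after which \(v=x/|x|\) satisfies \(Evv^T=I_p/p\) (Tyler 1987; Dümbgen and Tyler 2005). We use these coordinates, which changes neither the hypotheses nor the breakdown point.

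Let \(0<\varepsilon<\varepsilon^*(\rho)\) and \(k=4m\). Draw \(a_1,\dots,a_k\) independently from the clean covariate law \(P_X\). Put \(v_j=a_j/|a_j|\) and
\[
F_X=(1-\varepsilon)P_X+\frac\varepsilon k\sum_j\delta_{a_j},\qquad W(x)=|x|\int b(x;\cdot)\,dF_X^{m-1}.
\]
Give atom \(a_j\) the response \(ta_j^Tu\), where \(|u|=1\), and let \(t\to\infty\). As in Lemma 2, the limit of \(D_{F_t}(tu)/t\) must be nonnegative. With the Cauchy–Schwarz inequality, this gives
\[
\frac\varepsilon k\sum_jW(a_j)|u^Tv_j|\le\int W|u^Tv|\,dP_X\le p^{-1/2}\|W\|_{L^2(P_X)} .
\]
Averaging over random signs shows that \(|\sum_js_jW(a_j)v_j|^2\ge\sum_jW(a_j)^2\) for some signs \(s_j\). Taking \(u\) along this sum, we obtain
\[
(\varepsilon/k)^2\sum_jW(a_j)^2\le p^{-1}\|W\|_{L^2(P_X)}^2 . \tag{12}
\]

Expand \(W^2\) into nonnegative terms. Each involves at most \(2m-2\) of the \(k\) atoms. By exchangeability, the terms not involving \(a_1\) account for at least half of \(E\|W\|^2_{L^2(P_X)}\). These terms are independent of \(a_1\), so
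\[
EW(a_1)^2\ge\tfrac12E\|W\|^2_{L^2(P_X)}>0 .
\]
Taking expectations in (12) gives \(\varepsilon^2\le2k/p=8m/p\). ∎
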